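# COMPUTATIONAL THRESHOLDS FOR COMMON LINES IN CRYO-EM: ALGORITHMS AND LOW-DEGREE LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Common-lines methods in cryo-electron microscopy (cryo-EM) estimate the orientations of $N$ images from pairwise lines of intersection, most of which are misidentified. In the model of Singer and Shkolnisky the rotations are uniform, and each common line is independently correct with probability $p$ and uniformly random otherwise. Their eigenvector method needs $p$ of order $N^{-1/2}$. We ask how far below this rate an efficient method can go. When the correct lines are exact, we recover all orientations with polynomially many arithmetic operations for $p\ge N^{-2/3+\varepsilon}$. For $p=N^{-\alpha}$ with $2/3<\alpha<1$ we recover them with $\exp(N^{3\alpha-2+o(1)})$ operations, and we prove that no estimator of degree below $N^{3\alpha-2}/\operatorname{polylog}N$ correlates with the truth. When the correct lines carry uniform angular errors of size $\delta$, where $N^{-1/2+\varepsilon}\le\delta=o(1)$, the threshold is $p=\sqrt{2/N}$, constant included. Above it the top eigenvector correlates with the truth, and below it no estimator of degree up to a small power of $N$ does. The lower bounds are unconditional for low-degree estimators, and are not claimed for arbitrary algorithms.

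**Key words.** Cryo-electron microscopy, common lines, threshold probability, rigidity, low-degree estimators, rotation group SO(3).

## 1. Introduction

A cryo-EM experiment produces noisy projections of a molecule in unknown orientations. The Fourier transforms of any two projections agree along a line. The common lines of three images fix their relative orientations up to handedness, which is the principle of angular reconstitution [2, 3]. At realistic noise levels most common lines are detected incorrectly, so the basic question about this approach is how few correct lines it can work with.

Voting [4] uses third images to decide which lines to trust. Singer and Shkolnisky [1] combined all the lines in one matrix and estimated the rotations from its top eigenvectors or by semidefinite programming. Using the spectrum computed by Hadani and Singer [5], they argued that a detection rate above $6\sqrt2/(5\sqrt N)$ suffices. Later work introduced robust objective functions [6] and described the algebraic relations among common lines [7, 8]. We know of no earlier efficient algorithm with a guarantee below the order $N^{-1/2}$ in this model, and of no computational lower bound for it.

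When entire relative rotations are measured, Wang and Singer [9] observed that testing cycles works at rates $N^{-1+\varepsilon}$; see also [10]. This does not carry over, because the common lines along a cycle satisfy no equation. Rigid subgraphs have been used to detect outliers in sensor networks [11], and they take the place of cycles here.

In this paper we prove that the threshold depends on the accuracy of the correct lines. For exact lines it lies at $N^{-2/3}$, and below that rate the exponent of the running time is $1/(N^2p^3)$ up to logarithms. For lines blurred on a vanishing scale of at least $N^{-1/2+\varepsilon}$, it lies at $\sqrt{2/N}$ and the eigenvector method attains it.

In both cases the lower bound is for functions of low coordinate degree [12, 13], that is, sums of arbitrary functions of $D$ common lines at a time. This class contains powers of the matrix of [1], powers of any entrywise transformation of it, and counts of consistent subgraphs. Degree $D$ is commonly used as a proxy for running time $\exp(D\operatorname{polylog}N)$. That correspondence is a heuristic, and no proof below uses it.

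We use the Jensen inequality and the cumulant bound of Schramm and Wein [14]. Conditioning to remove dense subgraphs appears in [15]. The analysis of blurred lines is analogous to that of block models with many communities [16]. For related low-degree evidence on group synchronization, see [17].

Exact common lines present two further obstacles. Some small sets of correct lines satisfy exact identities even below the threshold. In addition, the joint density of the other sets need not be square integrable, which already happens for a triangle. Our main technical step is a truncated density estimate, valid for all sparse graphs, which gives exactly the exponent $2/3$.

Section 2 states the model and the results. Section 3 relates common lines to rigidity, and Section 4 gives the algorithms. The density estimate is proved in Section 5 and applied in Section 6. Section 7 treats blurred lines.

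## 2. The detection model

Let $R_1,\dots,R_N$ be independent Haar rotations, with viewing directions $n_i=R_ie_3$. Put $c(\theta)=(\cos\theta,\sin\theta,0)^T$. The common line of images $i$ and $j$ is the pair $c_{ij}=c(\theta_{ij})$, $c_{ji}=c(\theta_{ji})$ with

$$R_ic_{ij}=R_jc_{ji}=\pm\frac{n_i\times n_j}{\|n_i\times n_j\|}. \tag{2.1}$$

It is a point $\Phi_{ij}$ of the torus $\Omega=(S^1\times S^1)/\pm$. We write $\nu$ for the uniform probability measure on $\Omega$ and on its powers. Rotating $R_i$ about $n_i$ changes only $\theta_{ij}$, and rotating it about $n_j$ changes only $\theta_{ji}$. Hence

$$\Phi_{ij}\text{ has law }\nu\text{ conditionally on }R_j. \tag{2.2}$$

The graph $G$ of correct pairs contains each pair independently with probability $p$. In the *exact model* of [1, §5.1] we observe $Y_e=\Phi_e$ for $e\in G$ and $Y_e=Z_e$ otherwise. Here the $Z_e$ are independent with law $\nu$, and $G$, $Z$ and the rotations are independent. In the *$\delta$-blurred model*, each of the two angles of a correct line also receives an independent error that is uniform on $[-\delta,\delta]$.

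Let $\sigma=\operatorname{diag}(1,1,-1)$. The data are unchanged by a global rotation and by the change of handedness $R_i\mapsto\sigma R_i\sigma$.

A *target* is a variable $x=f(R_1^{-1}R_2)$ with $|f|\le1$ and $\mathbb Ex=0$. An example is $n_1\cdot n_2$. A function $F(Y)$ has *degree at most $D$* if it is a sum of bounded Borel functions, each depending on at most $D$ of the $Y_e$. Define

$$\operatorname{Corr}_D=\sup\frac{\mathbb E[xF]}{(\mathbb EF^2)^{1/2}}, \tag{2.3}$$

the supremum being over all targets and all such $F$. If $\operatorname{Corr}_D\to0$, then in mean squared error no such estimator improves on the constant zero by more than $o(1)$.

Throughout, $L=\log N$, and $C$ denotes absolute constants that may change from line to line. "With high probability" refers to $N\to\infty$. An operation is an arithmetic operation, a comparison or a square root on real numbers.

**Theorem 2.1.** *In the exact model, let $4\le k\le N/2$ and*

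$$p\ge CL^2N^{-2/3+1/k}k^{-1/3}. \tag{2.4}$$

*There is an algorithm using $N^{O(k)}$ operations that, with high probability, returns $G$ and all the rotations, up to a global rotation and handedness.*

A constant $k$ covers $p\ge N^{-2/3+\varepsilon}$. For any $p\ge CL^2/N$ one can take $k=O(L+L^6/(N^2p^3))$.

**Theorem 2.2.** *Fix $0<\varepsilon<2/3$ and let $p\ge N^{-2/3+\varepsilon}$ in the exact model.*

*(a) Every target with $f(\sigma Q\sigma)=f(Q)$ is estimated with mean squared error $o(1)$ by a function of degree $O(1/\varepsilon)$.*

*(b) There is $\beta=\beta(\varepsilon)$ with the following property. Suppose that every line is perturbed arbitrarily by at most a known amount $0<\delta\le N^{-\beta}$. Then, with high probability, $N^{O(1/\varepsilon)}$ operations find every $R_i^{-1}R_j$ to within $\sqrt\delta$, each up to conjugation by $\sigma$.*

**Theorem 2.3.** *There is an absolute constant $C_*$ such that, in the exact model, $\operatorname{Corr}_D\to0$ whenever $p\ge1/N$ and*

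$$1\le D\le\frac1{N^2p^3L^{C_*}}. \tag{2.5}$$

The matrix $S$ of [1] is the symmetric $2N\times2N$ matrix with zero diagonal blocks whose $(i,j)$ block is the outer product of the two observed planar unit vectors. Let $\Pi$ be the orthogonal projection onto the row space of the $3\times2N$ matrix with columns $R_ie_1,R_ie_2$.

**Theorem 2.4.** *Consider the $\delta$-blurred model with $p=\sqrt{\lambda/N}$ and $\lambda$ fixed.*

*(a) If $\lambda>2$ and $\delta\to0$, a top unit eigenvector $v$ of $S$ satisfies $\|\Pi v\|^2\to1-2/\lambda$ in probability.*

*(b) If $\lambda\le2$ and $N^{-1/2+\varepsilon}\le\delta\le1$ for a fixed $\varepsilon>0$, then $\operatorname{Corr}_D\to0$ for $D\le N^{\varepsilon/C}$.*

## 3. Common lines as a framework of rods and pins

Let each image $i$ move with angular velocity $w_i\in\mathbb R^3$. Differentiating (2.1) shows that $w_i-w_j+\dot\theta_{ij}n_i-\dot\theta_{ji}n_j$ is parallel to $n_i\times n_j$. Therefore

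$$\begin{pmatrix}(w_j-w_i)\cdot n_i\\ (w_j-w_i)\cdot n_j\end{pmatrix}=\begin{pmatrix}1&-n_i\cdot n_j\\ n_i\cdot n_j&-1\end{pmatrix}\begin{pmatrix}\dot\theta_{ij}\\ \dot\theta_{ji}\end{pmatrix}. \tag{3.1}$$

For a graph $H$ with $v$ vertices and $m$ edges, let $M_H$ be the $2m\times3v$ matrix sending $w$ to the left sides of (3.1). Write $\Phi_H=(\Phi_e)_{e\in H}$. The $2\times2$ matrix in (3.1) has determinant of modulus $\|n_i\times n_j\|^2\le1$. So $d\Phi_H$ has the same kernel as $M_H$, and its Jacobian is at least $\det(M_HM_H^T)^{1/2}$.

Read the $n_i$ as homogeneous coordinates of lines in the plane. Then $M_H$ is the rigidity matrix of rods lying along these lines, with adjacent rods pinned where they meet. Its rank is given by the planar case of the molecular theorem.

**Theorem 3.1** (Jackson and Jordán [18]; see also [19]). *For a simple graph $H$ and for $(n_i)$ outside a proper algebraic set,*

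$$\operatorname{rank}M_H=3(v-1)-\max_{\mathcal P}\big[3(|\mathcal P|-1)-2\operatorname{cr}(\mathcal P)\big],$$

*where $\mathcal P$ ranges over partitions of the vertices and $\operatorname{cr}(\mathcal P)$ counts edges between different parts.*

Call a multigraph *sparse* if every nonempty set of $m'$ edges touching $v'$ vertices satisfies $2m'\le3v'-3$. A sparse multigraph is simple. For such a graph the maximum above is attained by the partition into singletons, so the generic rank is $2m$.

## 4. Recovery by rigid subgraphs

### 4.1. Deciding which lines are correct

A *prism* consists of two disjoint $k$-cycles joined by an arbitrary perfect matching. Every cut of a prism has at least three edges, and at least four if both sides have two or more vertices. Indeed, a cut splitting both cycles has at least four edges, and a cut splitting neither has $k$. A cut that separates $t$ vertices of one cycle from all the other vertices, with $t<k$, has at least $t+2$.

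Let $H$ be a prism with one edge removed. A partition into $t\ge2$ parts has at least $3t/2-1$ crossing edges, so $M_H$ has generic rank $6k-3$.

The algorithm *accepts* a pair $e=ij$ if there are a prism $H\cup\{e\}$ on the images, with $e\notin H$, and rotations at its vertices such that:

1. adjacent viewing directions are not parallel;
2. the common line on every edge of the prism is the observed one;
3. $M_H$ has rank $6k-3$ at these rotations.

For a given prism this is an existential statement about $O(k)$ polynomials of degree $O(k)$ in $O(k)$ real variables. It can be decided in $k^{O(k)}$ operations [21]. There are $N^{O(k)}$ prisms.

*Almost surely no false pair is accepted.* We may normalize the rotation at $i$ to be the identity. By (3.1), a solution of $\Phi_H=Y_H$ satisfying conditions 1 and 3 is then isolated. So $Y_H$ determines a countable set of acceptable values for the line on $e$. The independent variable $Z_e$ misses this set.

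A correct pair $e$ is almost surely accepted if $G$ contains such an $H$, since the true rotations meet all three conditions. To find $H$ we use the following form of the theorem of Frankston, Kahn, Narayanan and Park [20]. *If a random graph $H$ with $\ell\ge2$ edges satisfies $\mathbb P(A\subset H)\le q^{|A|}$ for every edge set $A$, then a binomial random graph of density $Cq\log\ell$ contains a possible value of $H$ with probability at least $1/2$.*

Choose disjoint $k$-sets $V_1\ni i,j$ and $V_2$ uniformly. Then choose, independently and uniformly, a Hamilton cycle of $V_1$ through $e$, a Hamilton cycle of $V_2$, and a matching between $V_1$ and $V_2$. Delete $e$ to obtain $H$. Given the two sets, any $m$ prescribed edges are present with probability at most $(C/k)^m$, as one sees by counting the orderings and matchings that extend them. So if $A$ has $m$ edges and $v$ endpoints other than $i,j$, then

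$$\mathbb P(A\subset H)\le(2k/N)^v(C/k)^m. \tag{4.1}$$

Suppose this probability is positive. Counting degrees gives $2(m+1)\le3(v+2)$. If $v\le2k-4$, the cut bound improves this to $2m\le3v$. Thus either $v\ge2m/3$, or else $m\ge3k-4\ge4k/3$ and $v\ge2m/3-4/3$. In both cases $v\ge m(2/3-1/k)$, and we may take $q=CN^{-2/3+1/k}k^{-1/3}$.

Under (2.4), $G$ contains the union of $\lceil5L\rceil$ independent random graphs of density $Cq\log(3k)$. The probability that $e$ has no suitable $H$ is therefore at most $2^{-5L}\le N^{-3}$. With high probability the accepted pairs are exactly the edges of $G$.

### 4.2. Finding the rotations

We now solve the linear system

$$\xi_i\cdot c_{ij}=\xi_j\cdot c_{ji}\quad(ij\in G),\qquad \xi_i\in\mathbb R^2\times\{0\}. \tag{4.2}$$

With $a_i=(R_i\xi_i)\times n_i$ it reads $a_i\cdot n_i=0$ and $a_i\cdot n_j+a_j\cdot n_i=0$. Scale each pair $(n_i,a_i)$ so that $n_i=(q_i,1)$ and $a_i=(b_i,-b_i\cdot q_i)$. The equations become $(b_i-b_j)\cdot(q_i-q_j)=0$, which describe the infinitesimal motions of a planar bar framework.

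By (2.4), $Np/L\to\infty$, so $G$ is 6-connected with high probability. Every 6-connected graph is generically rigid in the plane [22]. Hence the solution space of (4.2) has dimension three.

A basis of it, arranged in $3\times2$ blocks, is therefore $B(R_ie_1\ \,R_ie_2)$ for one invertible matrix $B$. Solve the linear equations for a symmetric $3\times3$ matrix with respect to which every block has orthonormal columns. The solution $(BB^T)^{-1}$ is unique, because a quadratic form vanishing on three distinct planes is zero. Multiplying the blocks by its Cholesky factor gives the first two columns of all the $R_i$, up to a common orthogonal matrix. Cross products give the third columns. This proves Theorem 2.1. ∎

### 4.3. Voting with chains of triangles

For three images $a,b,c$, the inner products of their three common lines in space can be read from the images; one of them is $c_{ab}\cdot c_{ac}$. If this Gram matrix is positive definite, it determines the three lines up to $O(3)$. It then gives two candidates, $Q$ and $\sigma Q\sigma$, for $R_a^{-1}R_c$. Otherwise we say that the triangle has no candidate.

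Fix $k=\lfloor3/\varepsilon\rfloor+1$. A *chain* from $i=a_0$ to $j=a_k$ consists of triangles $a_{t-1}b_ta_t$, $1\le t\le k$, on distinct images. Its candidates are the at most $2^k$ ordered products of candidates of its triangles. A *necklace* consists of two chains from $i$ to $j$ that share no other image.

*Almost surely, the two chains have a common candidate if and only if all the edges are correct. The common candidates are then $R_i^{-1}R_j$ and its conjugate by $\sigma$.*

To see this, suppose first that a triangle $abc$ has a false edge, and fix all the other lines. A common candidate forces a candidate $Q$ of this triangle into a finite set. Given $Q$, the line on $ac$ is determined, and the lines on $ab$ and $bc$ satisfy $c_{ab}\cdot Qc_{cb}=c_{ba}\cdot c_{bc}$. In each case the false line must lie in a null set.

Now suppose that all the edges are correct. A product that changes handedness at $a_t$ depends on $R_{a_t}$ only through one factor $R_{a_t}\sigma R_{a_t}^T=I-2n_{a_t}n_{a_t}^T$. Its law given the other rotations has no atoms, and the other chain does not involve $a_t$. So only products of constant handedness can coincide, which proves the claim.

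Consider a nonempty set of $m$ edges of a necklace, with $v$ endpoints other than $i,j$. If it does not connect $i$ to $j$, its cycles are edge-disjoint triangles, and so $2m\le3v$. If it does, then $m\ge k$, and deleting the edges of one triangle gives $2(m-3)\le3(v+1)$. In both cases $N^vp^m\ge N^{m(\varepsilon-3/k)}\to\infty$.

Let $X$ count the correct necklaces from $i$ to $j$. Sorting pairs of necklaces by their common edges gives

$$\operatorname{Var}X/(\mathbb EX)^2=O_k\big(\max N^{-v}p^{-m}\big)=o(1).$$

Take $ij=12$, sum $f(\text{common candidate})$ over the necklaces that have one, and divide by $\mathbb EX$. This function has degree $6k$ and equals $xX/\mathbb EX$ almost surely. Part (a) of Theorem 2.2 follows.

The variance bound also holds with $p$ replaced by $p/\lceil5L\rceil$. As in Section 4.1, every pair therefore has a correct necklace with high probability. For (b), accept a necklace if its chains have candidates within $\sqrt\delta$ of each other, and output one of these.

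Fix a necklace and its pattern of correct edges. Let $\mathcal B_\delta$ be the set of rotations and false lines for which some perturbation of size at most $\delta$ causes a wrong decision, or permits an output with error above $\sqrt\delta$. Almost surely the Gram determinants are nonzero, so the candidates are locally Lipschitz in the data. By the claim, almost every point lies outside $\mathcal B_\delta$ for all small $\delta$. Thus $\mathbb P(\mathcal B_\delta)\to0$.

The family $\mathcal B_\delta$ is semialgebraic when perturbations are measured in Euclidean distance. Its volume is then, for small $\delta$, a polynomial in $\log\delta$ whose coefficients are Puiseux series in $\delta$ [23]. Since it tends to zero, it is $O(\delta^c)$ for some $c=c(k)>0$. A union bound over the at most $N^{4k}$ necklaces proves (b), with $\beta=(4k+1)/c$. ∎

## 5. The joint density of a sparse set of common lines

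Fix a partition of the images into *bodies*. Choose one image in each body and call its rotation the *pose* of the body. The rotations of the other images relative to it form the *shape*. Given all the shapes, the poses are independent Haar rotations. We regard a set $H$ of pairs of images as a multigraph on the bodies it touches. Vertices, degrees and sparsity refer to this multigraph.

### 5.1. Removing a set of bodies

Let $H$ be sparse, let $U$ be a nonempty set of its vertices, and let $W$ consist of the others. Call $U$ *removable* if, for every $U'\subset U$, at most $3|U'|/2$ edges lie inside $U'\cup W$ and meet $U'$. The whole vertex set is removable, and so is a single leaf.

Let $H_U$ be the set of edges meeting $U$, let $m=|H_U|$, and let $\Delta$ be the largest degree of a vertex of $U$. Restrict (3.1) to $H_U$, with $w$ constant on each body of $U$ and zero on $W$. This gives a $2m\times3|U|$ matrix $M$. Put $J=\det(MM^T)^{1/2}$. The *level* $\tau$ is the least nonnegative integer with $J\ge e^{-\Delta\tau}$.

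**Lemma 5.1.** *Let $U$ be removable.*

*(a) For any fixed rotations of the images in $W$, $\mathbb Ee^{(1-1/L)\tau}\le L^{Cm}$.*

*(b) Given all the shapes and the poses in $W$, the law of $\Phi_{H_U}$ restricted to $\{\tau=t\}$ has density at most $C^me^{\Delta t}$ with respect to $\nu$.*

*Proof.* (a) Merge $W$ into one vertex. By removability, $H_U$ becomes a sparse graph. Apply Theorem 3.1 to it, and change coordinates so that the merged vertex has direction $e_3$. Deleting the columns of that vertex does not lower the rank, because constant $w$ lies in the kernel. If $W$ is empty, no merging or deletion is needed.

We conclude that some $2m\times2m$ minor $P$ of $M$, as a polynomial in the viewing directions of the individual images, does not vanish identically when all directions in $W$ equal $e_3$.

Let $d_r$ count the edges of $H_U$ at image $r$, and let $z_r$ be the third coordinate of $n_r$. The polynomial $P$ has integer coefficients and is homogeneous of degree $d_r$ in $n_r$. It therefore contains a monomial $\mathfrak m\prod_rz_r^{d_r}$, where $r$ runs over the images in $W$ and $\mathfrak m$ involves only the images in $U$.

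Each column of $M$ involves only one of the three coordinates. So all monomials of $P$ have the same total degree in the first two coordinates. It follows that the coefficient of $\mathfrak m$, as a polynomial in the directions in $W$, is exactly a nonzero integer times $\prod_rz_r^{d_r}$.

A common rotation of all directions preserves $J$ and the law of the directions in $U$. Under a Haar rotation, $\log|z_r|$ has mean $-1$. We may therefore assume $\prod_r|z_r|^{d_r}\ge e^{-m}$.

Put $\gamma=(1-1/L)/\Delta$. A polynomial $q$ in one variable, of degree at most $\Delta$ and with complex roots $\zeta$, satisfies

$$|q(g)|\ge2^{-\Delta}|q_j|\prod_\zeta\frac{|g-\zeta|}{\max(1,|\zeta|)}$$

for each of its coefficients $q_j$. For a standard Gaussian $g$, Hölder's inequality gives $\mathbb E|q(g)|^{-\gamma}\le CL|q_j|^{-\gamma}$.

Replace the directions in $U$ by standard Gaussian vectors. The polynomial $P$ involves at most $6m$ of their coordinates, each to degree at most $\Delta$. Integrate one coordinate at a time, always selecting the coefficient prescribed by $\mathfrak m$. This gives $\mathbb E|P|^{-\gamma}\le L^{Cm}$. By homogeneity and Jensen's inequality, returning to unit vectors costs at most a factor 2 per image. Finally, $J\ge|P|$ and $e^{(1-1/L)\tau}\le e\max(1,J^{-\gamma})$.

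(b) By Section 3, the map from the poses in $U$ to $\Phi_{H_U}$ has Jacobian at least $J$. By the coarea formula it suffices to bound the volume of the regular part of each fiber by $C^m$.

That part is a manifold of dimension $h=3|U|-2m$ in $[-1,1]^{9|U|}$. It is relatively open in the algebraic set defined by orthogonality of the poses and the equations $R_ic_{ij}=R_jc_{ji}$. All these equations have degree at most two.

By the Cauchy–Binet and area formulas, its volume is at most the sum of the volumes of its projections to coordinate $h$-planes, counted with the number of regular preimages. A regular preimage is an isolated solution of equations of degree at most two. There are at most $3^{9|U|}$ of them by Milnor's bound [24]. There are at most $2^{9|U|}$ coordinate planes, and $|U|\le2m$. ∎

### 5.2. The order of removal

The bound in (b) is weak when $\Delta$ is large, so we remove vertices of large degree as late as possible. *Peel* a sparse edge set by repeatedly deleting $H_U$, where $U$ is removable and has the least possible $\Delta$ in the current graph. Break ties by a fixed rule that depends only on the current edge set. Let $\tau(H)$ be the sum of the levels of the steps.

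A *core* is a sparse edge set with all degrees at least two. For a core $E$ with $m$ edges and $v$ vertices, put $d(E)=3v-2m$. Note that $v\le m\le3v/2$ and $d(E)\le m$.

For $k\ge2$, let $E_k$ be what remains just before the first step with $\Delta\ge k$, or the empty set if there is no such step. Then $E_2=E$. Every $E_k$ is a core, since a leaf can be removed with $\Delta=1$.

**Lemma 5.2.** $\sum_{k\ge3}d(E_k)\le6(m-v)$.

*Proof.* Let $W_0$ be the set of vertices of degree at least $k$ in $E_k$. Among vertex sets $W\supset W_0$ of $E_k$, choose one that minimizes $3|W|$ minus twice the number of edges inside $W$. By minimality, its complement is removable if it is nonempty. But the complement has all degrees below $k$, so it is empty by the definition of $E_k$. Hence $d(E_k)\le3|W_0|$. Summing over $k\ge3$ gives at most $3\sum_u(\deg_Eu-2)=6(m-v)$. ∎

Steps with $\Delta\ge k$ belong to the peeling of $E_k$. Therefore

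$$\sum_{\text{steps}}\Delta\tau\le\tau(E)+\sum_{k\ge2}\tau(E_k). \tag{5.1}$$

Later steps do not involve the bodies removed earlier. We may thus apply Lemma 5.1(a) to the steps in order, obtaining

$$\mathbb Ee^{(1-1/L)\tau(E)}\le L^{Cm}. \tag{5.2}$$

For the same reason the density bounds of Lemma 5.1(b) multiply over the steps.

## 6. The low-degree threshold for exact lines

We prove Theorem 2.3. Write $\eta=N^2p^3$. Then $\eta D\le L^{-C_*}$, and $Np\ge1$ gives $p\le Np^2\le\eta$. The constant $C_*$ is chosen last.

### 6.1. Revealing the overdetermined sets

Start with singleton bodies and $\Gamma=\emptyset$. Look for a set of $m\le D$ edges of $G\setminus\Gamma$ that is connected as a multigraph on the current bodies, touches $v$ of them, and satisfies $2m>3v-3$. Take the first such set in a fixed order, add it to $\Gamma$, and merge the bodies it touches. Repeat until there is none. At the end, every set of at most $D$ edges of $G\setminus\Gamma$ is sparse.

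By induction, a body with $v$ images spans at least $3(v-1)/2$ edges of $G$. Let $s=\lceil L\rceil$ and $2\le v\le(D+1)s$. The expected number of $v$-sets that contain a given image and span that many edges is at most

$$\binom N{v-1}(Cvp)^{3(v-1)/2}\le(C\eta v)^{(v-1)/2}\le L^{-(v-1)/2}.$$

The first body to exceed $s$ images has at most $(D+1)s$. Hence, with high probability, all bodies have at most $s$ images and image 1 is a body by itself. Fix a history of the procedure with these two properties. Until the last paragraph of this section everything is conditioned on that history, and all bounds are uniform in it.

The history does not involve the rotations. It requires $\Gamma\subset G$, together with a decreasing event in the other edges. Harris's inequality therefore gives

$$\mathbb P(A\subset G)\le p^{|A|}\qquad\text{for }A\cap\Gamma=\emptyset. \tag{6.1}$$

All edge sets below are disjoint from $\Gamma$. We write $\mathbb E'$ and $\mathbb P'$ for further conditioning on the shapes. The shapes determine $Y_\Gamma$. Every target has $\mathbb E'x=0$, because image 1 is a body by itself.

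### 6.2. Truncating the levels

The number of cores with $m\ge1$ edges and $v$ vertices is at most

$$\binom Nv\binom{s^2v^2}{m}\le N^v(Cs^2m^{1/3})^m, \tag{6.2}$$

since $v\le m\le3v/2$. For such a core, with $m\le D$, define

$$X(E)=N^v(\Lambda pm^{1/3})^m=N^{d(E)/3}(\Lambda^3\eta m)^{m/3},$$

where $\Lambda$ is a sufficiently large fixed power of $L$. For $C_*$ large, $X(E)\le N^{d(E)/3}\le N^{m/3}$.

Let $\mathcal G$ be the event that $e^{\tau(E)}\le X(E)$ for every nonempty core $E\subset G$ with at most $D$ edges. By (5.2) and Markov's inequality, a given core violates this inequality with probability at most $L^{Cm}/X(E)$. Here $C$ does not depend on $\Lambda$, because $X(E)^{1/L}\le e^{m/3}$. By (6.1) and (6.2),

$$\mathbb P(\mathcal G^c)\le\sum_{m\ge3}(L^C/\Lambda)^m=o(1). \tag{6.3}$$

Call a vector $t$ of levels for the steps of $E$ *admissible* if it gives $e^{\tau(E_k)}\le X(E_k)$ for every nonempty $E_k$. Its sum $|t|$ is at most $mL/3$, so there are at most $L^{Cm}$ admissible vectors.

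Let $\mu_t$ be the $\mathbb P'$-probability that the levels equal $t$. By (5.2), $\mathbb E\mu_t\le L^{Cm}e^{-|t|}$. On this event, Lemma 5.1(b), (5.1) and Lemma 5.2 bound the density of $\Phi_E$ by

$$\rho_t=C^me^{|t|}X(E)N^{2(m-v)}.$$

Set $\omega(E)=\big(\sum_t\sqrt{\mu_t\rho_t}\big)^2$, summing over admissible $t$, and set $\omega(\emptyset)=1$. Then $\mathbb E\omega(E)\le L^{Cm}X(E)N^{2(m-v)}$. Using (6.2) once more,

$$\sum_{|E|=m}p^{2m}\,\mathbb E\omega(E)\le\sum_vL^{Cm}m^{2m/3}N^{2v}p^{3m}N^{2(m-v)}\le(L^C\eta m)^m. \tag{6.4}$$

The number of vertices has cancelled, leaving one factor $N^2p^3$ per edge.

### 6.3. Adding the trees

A bounded function $f_A$ on $\Omega^A$ is *pure* if its integral in any one variable is zero for all values of the others. Norms are those of $L^2(\nu)$.

**Lemma 6.1.** *For $1\le a\le D$ there is a function $\epsilon_a$ of the shapes, with $\mathbb E\epsilon_a^2\le(L^C\eta a)^a$, such that*

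$$\Big|\mathbb E'\Big[w\sum_{|A|=a}1_{A\subset G}f_A(\Phi_A)\Big]\Big|\le\epsilon_a\Big(\sum_{|A|=a}\|f_A\|^2\Big)^{1/2} \tag{6.5}$$

*for all pure $f_A$ and all random variables $w$ with $|w|\le1_{\mathcal G}$.*

*Proof.* Only sparse sets $A$ contribute. Deleting leaves repeatedly splits $A$ into a core $E$, possibly empty, and a forest $T$. Fix $E$, with $m$ edges, and an admissible $t$. Put $b=a-m$ and

$$V_T=1_{E\cup T\subset G}\,1_{\{E\text{ has levels }t\}}\,f_{E\cup T}(\Phi_{E\cup T}).$$

For the empty core, omit the second indicator and take $\mu_t=\rho_t=1$.

Apply (2.2) to one leaf at a time. It shows that $\Phi_T$ has law $\nu$, given the shapes and the poses in $E$. By the Cauchy–Schwarz inequality and (6.1),

$$|\mathbb E'V_TV_{T'}|\le\rho_t\,p^{\,a+|T'\setminus T|}\,\|f_{E\cup T}\|\,\|f_{E\cup T'}\|.$$

If $E\cup T'$ has a leaf that is not a vertex of $E\cup T$, then integrating its pose makes the left side zero. Otherwise, the $j$ vertices of $T'$ outside $E\cup T$ all have degree at least two, so $j\le|T'\setminus T|\le b$. For fixed $T$, the sum of $p^{a+|T'\setminus T|}$ over these $T'$ is at most

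$$p^a\sum_{j\le b}(Np)^j\binom{9s^2a^2}b\le p^mL^{Ca}(Np^2a)^b\le p^mL^{Ca}(\eta a)^b.$$

We used $Np\ge1$ and $(a/b)^b\le e^a$. Bounding the symmetric quadratic form by its largest row sum gives

$$\mathbb E'\Big(\sum_TV_T\Big)^2\le\rho_t\,p^mL^{Ca}(\eta a)^b\sum_T\|f_{E\cup T}\|^2.$$

The sum $\sum_TV_T$ vanishes outside an event of probability at most $p^m\mu_t$. Also, $w=0$ whenever $E\subset G$ has inadmissible levels. Apply Cauchy–Schwarz for each $t$, sum over $t$, and apply Cauchy–Schwarz to the sum over $E$. This gives (6.5) with

$$\epsilon_a^2=L^{Ca}\sum_{m\le a}(\eta a)^{a-m}\sum_{|E|=m}p^{2m}\omega(E).$$

The bound on its mean follows from (6.4). ∎

### 6.4. From densities to estimators

Put $\epsilon=\sum_{a=1}^D\binom Da^{1/2}\epsilon_a$. For $C_*$ large,

$$\mathbb E\epsilon\le\sum_{a\ge1}(L^C\eta D)^{a/2}=o(1). \tag{6.6}$$

Let $F$ have degree at most $D$, and fix the shapes. Write the identity operator in each remaining variable as the sum of integration against $\nu$ and its complement. This gives a pointwise decomposition $F=\sum_{|H|\le D}F_H$ into pure functions, with $\|F\|^2=\sum_H\|F_H\|^2$. Separating correct from false pairs,

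$$F(Y)=\sum_{A\cap B=\emptyset}1_{A\subset G}\,1_{B\cap G=\emptyset}\,F_{A\cup B}(\Phi_A,Z_B). \tag{6.7}$$

Following [14], define $\tilde F(z)=\mathbb E'[1_{\mathcal G}F(Y)\mid Z=z]$. Jensen's inequality gives $\mathbb E'F^2\ge\|\tilde F\|^2$. The terms of (6.7) with a given $B$ produce the pure component $\tilde F_B$.

The term $A=\emptyset$ contributes $F_B$ times a probability that is at least $\mathbb P'(\mathcal G)-Dp$. To the terms with $|A|=a$, apply Lemma 6.1 with $w=1_{\mathcal G}1_{B\cap G=\emptyset}$, for each fixed $z_B$. After integrating over $z_B$ and summing over $B$, their squared norm is at most $\epsilon_a^2\binom Da\|F\|^2$. Consequently

$$(\mathbb E'F^2)^{1/2}\ge\big(\mathbb P'(\mathcal G)-Dp-\epsilon\big)\|F\|. \tag{6.8}$$

Only the terms with $B=\emptyset$ contribute to $\mathbb E'[x1_{\mathcal G}F]$. Use $\mathbb E'x=0$ for the constant term, and Lemma 6.1 with $w=x1_{\mathcal G}$ for the others. We get

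$$|\mathbb E'[x1_{\mathcal G}F]|\le\big(\mathbb P'(\mathcal G^c)+\epsilon\big)\|F\|. \tag{6.9}$$

By (6.3), (6.6) and Markov's inequality, $\mathbb P'(\mathcal G^c)+\epsilon=o(1)$ outside a set of shapes of probability $o(1)$. Also $Dp\le\eta D\to0$. For the remaining shapes, (6.8) and (6.9) give $|\mathbb E'[x1_{\mathcal G}F]|\le o(1)(\mathbb E'F^2)^{1/2}$.

Now remove all conditioning. The excluded histories, the excluded shapes and $\mathcal G^c$ have total probability $o(1)$. By Cauchy–Schwarz they contribute at most $o(1)(\mathbb EF^2)^{1/2}$ to $\mathbb E[xF]$. None of the bounds depends on $F$ or $x$, so Theorem 2.3 follows. ∎

## 7. The threshold probability for blurred lines

### 7.1. The top eigenvector

Let $S^{\rm clean}$ be built from the $\Phi_e$ in the same way as $S$ is built from the $Y_e$. It samples a bounded kernel on SO(3). The corresponding operator has top eigenvalue $1/2$ and next largest eigenvalue $1/12$. Its top eigenspace consists of the three coordinate functions that define $\Pi$ [1, §6], [5].

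Put $X=S/\sqrt{N/2}$, and let $W$ be built and scaled in the same way from the $Z_e$ on all pairs. Given the rotations, $X-W$ has mean

$$A=\sqrt{2\lambda}\,\Big(\frac{\sin\delta}\delta\Big)^2\frac{S^{\rm clean}}N.$$

Its blocks above the diagonal are independent, with size $O(N^{-1/2})$ and variance $O(p/N)$. The matrix Bernstein inequality gives $\|X-A-W\|\to0$ in probability.

The matrix $W$ is independent of the rotations. The four entries of each off-diagonal block are uncorrelated, with variance $1/(2N)$. Up to the negligible diagonal blocks, $W$ thus has the covariance of the Gaussian orthogonal ensemble (GOE) with spectral edge 2.

We use two known results.

* Let a symmetric matrix of order $2N$ be a deterministic matrix plus a sum $W$ of independent centered symmetric matrices of norm $O(N^{-1/2})$. Suppose $\|\mathbb EW^2\|=O(1)$ and $\operatorname{Var}(u^TWu')=O(1/N)$ for unit vectors $u,u'$. Then its top eigenvalue differs by $o(1)$, in probability, from that of the Gaussian matrix with the same mean and covariance [25].
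* A GOE matrix plus a deterministic matrix of fixed rank, with fixed nonzero eigenvalues the largest of which is $\vartheta>1$, has top eigenvalue tending to $\vartheta+1/\vartheta$ [26].

Truncating the eigenfunction expansion of the kernel changes $S^{\rm clean}/N$ by an arbitrarily small amount in Frobenius norm, in probability. The sampled eigenfunctions that remain are asymptotically orthonormal, by the law of large numbers. Hence, with $\vartheta=\sqrt{\lambda/2}>1$ and any fixed small $t$,

$$\lambda_{\max}(X+t\Pi)\to\vartheta+t+\frac1{\vartheta+t}.$$

As in [27], we pass to the eigenvector through the inequality $\lambda_{\max}(X+t\Pi)\ge\lambda_{\max}(X)+t\|\Pi v\|^2$. Letting $t$ tend to zero from both sides gives $\|\Pi v\|^2\to1-\vartheta^{-2}$. This proves Theorem 2.4(a).

### 7.2. Decay along a path

Let $1+g(y\mid Q)$ be the density of a blurred correct line, given the relative rotation $Q$. It is at most $C\delta^{-2}$. By (2.2), $g(y\mid\cdot)$ has Haar mean zero. Define a function on $\mathrm{SO}(3)^2$ by

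$$K(Q,Q')=\int g(y\mid Q)\,g(y\mid Q')\,d\nu(y).$$

**Lemma 7.1.** *For all $\ell\ge1$, the convolution powers of $K$ satisfy*

$$\|K^{*\ell}\|_1\le C2^{-\ell},\qquad\|K^{*\ell}\|_\infty\le C\delta^{-2}2^{-\ell}.$$

*Proof.* For $\ell<20$ use $\|K\|_1\le2$ and $\|K\|_\infty\le C\delta^{-2}$. For larger $\ell$ we use the irreducible representations $\pi_l$ of SO(3), in bases that diagonalize the rotations $r_\theta$ about $e_3$.

A Haar rotation can be written as $Q=r_\theta h_\psi r_{\theta'}^{-1}$, where $h_\psi$ is a rotation about $e_1$. The three angles are independent, $\theta$ and $\theta'$ are uniform, and $\psi$ has density $|\sin\psi|/4$ on $(-\pi,\pi)$. The common line has angles $(\theta,\theta')$. So for $l\ge1$ and $y=(\theta,\theta')$, the Fourier coefficient of $g(y\mid\cdot)$ is

$$T_y^l=B_l\,\pi_l(r_\theta)\,\Theta_l\,\pi_l(r_{\theta'})^{-1}B_l,\qquad\Theta_l=\mathbb E\pi_l(h_\psi),$$

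where the diagonal contraction $B_l$ accounts for the blur.

Let $\kappa_l$ be the largest diagonal entry of $\Theta_l^2$. Averaging over $\theta$ or $\theta'$ removes off-diagonal entries. Hence $\int T_y^l(T_y^l)^*d\nu$ and $\int(T_y^l)^*T_y^l\,d\nu$ have norm at most $\kappa_l$. By the operator Cauchy–Schwarz inequality, the Fourier coefficient $\int T_y^l\otimes T_y^{l'}d\nu$ of $K$ has norm at most $\sqrt{\kappa_l\kappa_{l'}}$. The coefficients with $l=0$ or $l'=0$ vanish.

We have $\Theta_1=e_1e_1^T$, so $\kappa_1=1/2$. In general the eigenvalues of $\Theta_l$ are $\mathbb E\cos j\psi$ for $|j|\le l$. They equal 1 for $j=0$ and have modulus at most $1/3$ otherwise. The diagonal entries of the projection onto the $j=0$ eigenvector are the Fourier coefficients of the Legendre polynomial

$$P_l(\cos\theta)=\sum_{j=0}^l\alpha_j\alpha_{l-j}e^{i(l-2j)\theta},\qquad\alpha_j=4^{-j}\binom{2j}j.$$

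For $l\ge2$ these are at most $3/8$, and so $\kappa_l\le3/8+1/9<1/2$.

We also have $\kappa_l\le Cl^{-1/3}$. Indeed, $\Theta_l^2$ averages $\pi_l(h_\psi)$ against a bounded density. A diagonal entry $u(\psi)$ of $\pi_l(h_\psi)$ satisfies $|u|\le1$. By Schur orthogonality it also satisfies $\int|u|^2|\sin\psi|\,d\psi=4/(2l+1)$. Splitting $\int|u|\,d\psi$ at $|\sin\psi|=l^{-1/3}$ gives the bound.

For $\ell\ge20$, Fourier inversion now yields

$$\|K^{*\ell}\|_\infty\le\Big(\sum_{l\ge1}(2l+1)^2\kappa_l^{\ell/2}\Big)^2\le C2^{-\ell}.\qquad∎$$

The slowest decay comes from $l=1$, which is the representation that the matrix $S$ uses.

### 7.3. Summing over graphs

Write $g_{ij}=g(y_{ij}\mid R_i^{-1}R_j)$. For an edge set $A$ let $m_A=\mathbb E\prod_{e\in A}g_e$, a function of $y_A$. Let $\chi_B(y_B)$ be the joint cumulant of $x$ and the $g_e$ with $e\in B$. The moment–cumulant relation reads

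$$\mathbb E\Big[x\prod_{e\in H}g_e\Big]=\sum_{B\subset H}\chi_B\,m_{H\setminus B}.$$

Decompose $F$ as in Section 6.4, with no conditioning or truncation, and put $\tilde F(z)=\mathbb E[F\mid Z=z]$. Then

$$\tilde F_B=(1-p)^{|B|}\sum_{A\cap B=\emptyset}p^{|A|}\int m_AF_{A\cup B}\,d\nu(y_A).$$

The last two identities give $\mathbb E[xF]=\sum_B(p/(1-p))^{|B|}\langle\chi_B,\tilde F_B\rangle$. Since $\mathbb EF^2\ge\|\tilde F\|^2$, we obtain the following version of the bound in [14]:

$$\operatorname{Corr}_D^2\le\sup_x\sum_{1\le|B|\le D}\Big(\frac p{1-p}\Big)^{2|B|}\|\chi_B\|^2. \tag{7.1}$$

Add to $B$ an extra edge from 1 to 2 that represents $x$, and call the result $B^+$. The cumulant vanishes unless $B^+$ is connected. Expand it as a sum, over partitions of the edges of $B^+$, of products of moments. A moment vanishes if its block has a leaf. In particular we may assume that $B^+$ has no leaf.

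Suppose $B$ has $m$ edges and $m-r$ vertices other than 1 and 2. Then $r\ge1$ is the cycle rank of $B^+$. Call 1, 2 and the vertices of degree at least three *branch vertices*. They cut $B$ into *threads*, which are paths, possibly closed. Counting degrees shows that there are at most $2r$ branch vertices and at most $3r-2$ threads.

A contributing partition does not split a thread. So the absolute values of the coefficients of the contributing partitions sum to at most $(3r)^{6r}$.

The squared norm of one moment is an expectation over two independent copies of the rotations. Integrating out the inner vertices of a thread of length $\ell$ produces $K^{*\ell}$. Bound the factors of $x$ by 1. In each block choose a spanning forest of threads. Use the supremum bound of Lemma 7.1 outside the forest and the $L^1$ bound on it. The blocks are edge-disjoint, so in total at most $r$ threads lie outside the forests. Hence

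$$\|\chi_B\|^2\le(2D)^{Cr}\delta^{-2r}2^{-m}.$$

There are at most $N^{m-r}(2D)^{Cr}$ such sets $B$, as one sees by choosing the multigraph of threads, their lengths, and the vertex labels. Substituting in (7.1),

$$\operatorname{Corr}_D^2\le\sum_{m\le D}\Big(\frac{Np^2}{2(1-p)^2}\Big)^m\sum_{r\ge1}\Big(\frac{(2D)^C}{N\delta^2}\Big)^r.$$

For $Np^2\le2$ and $Dp\le1$ the first sum is $O(D)$. Since $N\delta^2\ge N^{2\varepsilon}$, the right side tends to zero for $D\le N^{\varepsilon/C}$ with $C$ large. This proves Theorem 2.4(b). ∎

## 8. Summary and discussion

We have located the detection rate at which low-degree estimators begin to succeed in the model of [1], in two regimes of accuracy. With exact lines the exponent is $2/3$. Above it, all orientations are recovered in polynomially many operations, and below it our algorithm and our lower bound meet at $1/(N^2p^3)$ up to logarithmic factors. With angular errors satisfying $N^{-1/2+\varepsilon}\le\delta=o(1)$, the threshold is $\sqrt{2/N}$. In that regime no estimator of degree at most $N^{\varepsilon/C}$, whether built from higher harmonics or from consistency counts, improves on the threshold of the eigenvector method even by a constant factor.

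The algorithms of Section 4 have large exponents and need very accurate lines, and we do not propose them for experimental data. The model also treats detection errors as independent, whereas errors on real images that share a projection are not. It remains to determine how the threshold moves from $N^{-1/2}$ to $N^{-2/3}$ as $\delta=N^{-\beta}$ decreases.
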